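\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{Def}{Definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bt}{\mathbf t}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{Boolean classification, coding and\\ forbidden annuli of linear width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary codes of length $n$ with no distance in $[\alpha n,\beta n]$, where $0<\alpha<\beta\le 1$ are fixed and $n\to\infty$. For arbitrary codes, we show that a Hamming ball has the optimal rate if and only if $\alpha+2\beta\ge1$. In particular, the optimal rate is $H(\alpha/2)$ for every annulus of linear width with $\alpha\ge1/3$. For thin annuli, the Frankl--Wilson method gives this only when $\alpha\ge 1/2$. For linear codes, Abbe, Alon, Bandeira and Sandon conjectured that the least relative redundancy is $(1-\alpha)\tilde H(\beta/(1-\alpha))$, where $\tilde H$ is the optimal redundancy of ordinary linear codes. We prove their lower bound for all $\alpha<\beta$ with $\tilde H$ replaced by the first linear programming bound. We deduce the conjecture itself, as an exact identity for large $n$, on an explicit region that extends past the line $\alpha+2\beta=1$ and contains, for example, the annulus $[n/4,n/3]$. The conjecture remains open in general.
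\end{abstract}

\section{Introduction}
Suppose that an image $x\in\F_2^n$ is measured today. Tomorrow we are handed a reference image $z$ and asked in which of two classes $S_1,S_2$ the difference $x+z$ lies. The measurements form a map $F:\F_2^n\to\F_2^m$, and they suffice for every $z$ exactly when
\begin{align}
F(x)\ne F(x')\quad\text{whenever } x+x'\in S_1+S_2. \label{sep}
\end{align}
If $F$ is linear then the reference plays no role, and this is the linear Boolean classification problem of Abbe, Alon, Bandeira and Sandon \cite{aabs}. Following them, we take $S_1+S_2$ to be an annulus, that is, the set of vectors whose weight lies in an interval $[a,b]$. How small can $m$ be, with or without linearity?

Below, $H$ is the binary entropy function, set equal to $1$ on arguments above $1/2$.

\begin{exa}
The class $S_1$ is $\{0\}$, and $S_2$ consists of the vectors of weight between $0.40n$ and $0.41n$.
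\end{exa}
Reading $0.6n+O(1)$ coordinates is enough. A non-linear map can do better: cover the space by balls of radius just under $0.2n$, and record a ball containing $x$. This takes about $(1-H(0.2))n\approx0.278n$ bits. Both schemes look wasteful. Their fibres have diameter below $0.4n$, although distances above $0.41n$ are allowed and almost all pairs of vectors are that far apart. The Frankl--Wilson theorem leaves room for an improvement down to $0.249n$. We will see that each scheme is asymptotically optimal in its class.

\begin{exa}
The class $S_1$ is $\{0\}$, and $S_2$ consists of the vectors of weight between $n/4$ and $n/3$.
\end{exa}
Now large distances do help, in both settings. A linear map can ignore a quarter of the coordinates and apply to the others the parity checks of a code of relative distance $4/9$. The best rate of such a code is unknown. We will nevertheless show that, with the best code, this scheme is exactly optimal among linear maps for large $n$.

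\subsection{Results}
Let $a/n\to\alpha$ and $b/n\to\beta$, with $0<\alpha<\beta\le1$ fixed. All of our results concern such annuli of linear width.

Let $N(a,b,n)$ be the largest size of a binary code, linear or not, with no distance in $[a,b]$. The least $m$ in \eqref{sep} is $n-\log_2N(a,b,n)+O(\log n)$. Put $\eta=\max(0,1-\alpha-2\beta)$. Our first result (Theorem \ref{main} and Corollary \ref{iff}) is that
\begin{align}
H(\alpha/2)+\frac{\eta^2}{2}-o(1)\le\frac1n\log_2N(a,b,n)\le H(\alpha/2)+\frac{\eta^2}{\alpha}+o(1).\label{sandwich}
\end{align}
By Kleitman's theorem \cite{kleitman}, $H(\alpha/2)$ is the optimal rate when all distances from $a$ on are forbidden. Thus forbidding the annulus costs as much as forbidding all these distances if and only if $\alpha+2\beta\ge1$. For thin annuli the threshold is at $n/3$.

Let $m^*(a,b,n)$ be the least $m$ for linear maps. Finding it is a case of the critical problem of Crapo and Rota \cite{cr}. It is proved in \cite{aabs} that
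\begin{align}
m^*(a,b,n)=m^*(1,b,n-a+1)\label{identity}
\end{align}
when $b\ge2a-2$, and that ``$\le$'' always holds. The identity fails for some annuli of bounded width. Conjecture 3 of \cite{aabs} is its asymptotic form,
\begin{align}
m^*(a,b,n)\stackrel?=n(1-\alpha)\tilde H\Big(\frac{\beta}{1-\alpha}\Big)+o(n),\label{conj}
\end{align}
where $\tilde H(\delta)$ is the optimal relative redundancy of a linear code of relative distance $\delta$. The function $\tilde H$ is unknown on $(0,1/2)$. It is at most $H$ by the Gilbert--Varshamov bound, and at least the first linear programming bound \cite{mrrw},
\begin{align*}
L(\delta)=1-H\Big(\tfrac12-\sqrt{\delta(1-\delta)}\Big)\quad(\delta\le\tfrac12),\qquad L(\delta)=1\quad(\delta>\tfrac12).
\end{align*}
Our second result (Theorem \ref{lp}) is that, for all $\alpha<\beta$,
\begin{align}
m^*(a,b,n)\ge n(1-\alpha)L\Big(\frac{\beta}{1-\alpha}\Big)-o(n).\label{lpintro}
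\end{align}
Our third result (Theorem \ref{exact}) is that \eqref{identity} holds for large $n$ on an explicit region of pairs $(\alpha,\beta)$. Together with the known case $\beta>2\alpha$, this region covers a neighbourhood of the whole range $\alpha+2\beta\ge1$. It therefore includes annuli, such as that of Example 2, for which the right side of \eqref{conj} is unknown. We do not prove \eqref{conj} for all $\alpha<\beta$.

When $b\ge2a-2$, being at distance less than $a$ is an equivalence relation on the code, and this is what drives the argument of \cite{aabs}. For a thin annulus transitivity fails, and the code need not contain any short steps along which to move. We instead build families of distributions of distances that depend on a real parameter. They begin below the annulus and end above it, and they are too regular in the parameter to jump across.

\subsection{Background on forbidden distances}
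Codes with a missing distance were studied by Frankl \cite{frankl}, by Enomoto, Frankl, Ito and Nomura \cite{efin}, and by Bassalygo, Cohen and Z\'emor \cite{bcz}. For linear codes, \cite{efin} determines $m^*(a,a,n)$ for even $a\ge n/2$. For arbitrary codes, Frankl and R\"odl \cite{fr} proved that missing one even distance of linear size, bounded away from $n$, forces exponentially small density; see also \cite{kl}.

An annulus of linear width contains a distance $2p=\alpha n+o(n)$ with $p$ prime. The method of Frankl and Wilson \cite{fw} then bounds the rate by $H(\alpha/2)+1-H(\alpha)$, which matches the ball only for $\alpha\ge1/2$. We know of no earlier determination of the optimal rate with $\beta<1/2$. Recent exact results on the cube concern distances $n-O(\sqrt n)$ \cite{jy}. There has also been rapid progress on the analogous problems for the sphere and for Euclidean space \cite{cap,davies1,davies2}, which we do not use.

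Several of our ingredients come from elsewhere. The graph induced by a projection of a code is the one-inclusion graph of learning theory \cite{hlw}. Scanning the edges of a graph in a fixed order to find a long path goes back to Graham and Kleitman \cite{gk}, and Leader and Long \cite{ll} applied this to subgraphs of the cube. Viewing the weights of a linear code as eigenvalues of a Cayley graph is the approach to the linear programming bound taken in \cite{ft,ns}. Our starting test function, the square root of a noise distribution, is related to the pure-state channel proof in \cite{ag}.

\section{Preliminaries}
\subsection{Formal definitions and equivalences}
We write $w(x)$ for the Hamming weight of $x$.

\begin{Def}
Let $A(a,b,n)=\{x\in\F_2^n:a\le w(x)\le b\}$. A set $C\subseteq\F_2^n$ \emph{avoids} this annulus if $(C+C)\cap A(a,b,n)=\emptyset$. The largest size of such a set is $N(a,b,n)$, and the least codimension of such a subspace is $m^*(a,b,n)$.
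\end{Def}

A map satisfies \eqref{sep} exactly when its fibres avoid the annulus, so $2^m\ge2^n/N$. Conversely, $\lceil n2^n/N\rceil$ random translates of an optimal set cover $\F_2^n$ with positive probability. This gives the equivalence stated in the introduction.

From now on, $a/n\to\alpha$ and $b/n\to\beta$, where $0<\alpha<\beta$ and $\alpha<1$. It is convenient to allow $b>n$ and $\beta>1$. Codes and other objects depend on $n$, which may range over any infinite set of integers, so we can pass to subsequences freely. We will use the standard estimates
\begin{align}
x^2/2\le1-H\big(\tfrac{1-x}{2}\big)\le x^2,\qquad 0\le x\le1.\label{quad}
\end{align}

\subsection{Analytic continuation across an annulus}
The next lemma adapts Bernstein's argument that exponentially fast polynomial approximation forces analyticity.

\begin{lemma}\label{cont}
For $t\in(0,1)$, let $\nu_{n,t}$ be a non-negative measure of mass at most $1$ on $\{0,\dots,n\}\setminus[a,b]$. Suppose that each moment
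\[
t\mapsto\int(1-2d/n)^j\,\nu_{n,t}(\mathrm dd),\qquad j\ge0,
\]
is a polynomial in $t$ whose modulus on the complex disc $|1-2t|<1$ is at most a constant $K$, independent of $n$ and $j$. Put $\pi_n(t)=\nu_{n,t}([0,a))$. If $\pi_n(t)\to0$ for all $t$ in some non-empty open interval, then $\pi_n(t)\to0$ for all $t\in(0,1)$.
\end{lemma}

\begin{proof}
Let
\[
p_j(s)=\sum_{l<(\alpha+\beta)j/2}\binom jl\Big(\frac{1-s}2\Big)^l\Big(\frac{1+s}2\Big)^{j-l}.
\]
The absolute values of the coefficients of $p_j$ sum to at most $2^j$. By Hoeffding's inequality there is $c>0$ such that, for large $n$, all $j$ and all $d\notin[a,b]$, the value $p_j(1-2d/n)$ is within $e^{-cj}$ of the indicator of $d<a$. So the polynomial
\[
G_{n,j}(t)=\int p_j(1-2d/n)\,\nu_{n,t}(\mathrm dd)
\]
is bounded by $K2^j$ on the disc and is within $e^{-cj}$ of $\pi_n$ on $(0,1)$.

Take any subsequence of $n$. By Montel's theorem and a diagonal argument, it has a further subsequence along which every $G_{n,j}$ converges to a holomorphic function $G_j$. Along it, $\pi_n$ converges on $(0,1)$ to $G=\lim_jG_j$.

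The difference $G_{j+1}-G_j$ is bounded by $3K2^j$ on the disc and by $2e^{-cj}$ on its diameter $(0,1)$. The two-constants theorem \cite[Section 4.3]{ransford}, applied in each half-disc, gives
\[
|G_{j+1}(t)-G_j(t)|\le(2e^{-cj})^{\omega(t)}(3K2^j)^{1-\omega(t)},
\]
where $\omega(t)$ is the harmonic measure of the diameter seen from $t$. Now $\omega(t)\to1$ as $t$ approaches a point of $(0,1)$. Hence $\sum_j(G_{j+1}-G_j)$ converges uniformly in a complex neighbourhood of each such point, and $G$ is real-analytic on $(0,1)$. It vanishes on an interval, so it vanishes identically.
\end{proof}

\subsection{Two facts on random bits}
The following known facts are needed only for linear codes. The first is the pinning lemma \cite{montanari,rt}, and the second is a form of reverse hypercontractivity \cite{mos}. We include the short proofs.

\begin{lemma}\label{pin}
Let $Z\in\{0,1\}^n$ and $Y$ be finite random variables. Let $T$ consist of $m$ independent uniform elements of $[n]$, where $m$ is uniform in $\{0,\dots,\lfloor\sqrt n\rfloor\}$. Then
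\[
\E_T\frac1{n^2}\sum_{i,j}I(Z_i;Z_j\mid Y,Z_T)\le n^{-1/2}.
\]
\end{lemma}
\begin{proof}
For any indices $j_1,j_2,\dots$, the chain rule gives $\sum_mI(Z_i;Z_{j_{m+1}}\mid Y,Z_{j_1},\dots,Z_{j_m})\le1$. Average over the indices.
\end{proof}

\begin{lemma}\label{rev}
Let $(Z_i,Z_i')$, $i\in[n]$, be independent pairs of bits, each taking each of its four values with probability at least $\kappa>0$. Then for all $E,F\subseteq\{0,1\}^n$,
\[
\Pr(Z\in E,\,Z'\in F)\ge\big(\Pr(Z\in E)\Pr(Z'\in F)\big)^{4/\kappa}.
\]
\end{lemma}
\begin{proof}
Assume that $E,F$ are non-empty. Couple the law of $Z$ given $Z\in E$ with the law of $Z'$ given $Z'\in F$, one coordinate at a time. Given the two pasts, the next two bits have prescribed laws, at total variation distances $d,d'$ from the laws of $Z_i,Z_i'$. Choose for them a joint law within distance $d+d'$ of the law of $(Z_i,Z_i')$. Its relative entropy with respect to that law is at most its $\chi^2$-divergence, hence at most $8(d^2+d'^2)/\kappa$.

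By Pinsker's inequality and the chain rule, the whole coupling has relative entropy at most
\[
-\frac4\kappa\ln\big(\Pr(Z\in E)\Pr(Z'\in F)\big)
\]
with respect to the law of $(Z,Z')$. It is supported on $E\times F$, so this relative entropy is at least $-\ln\Pr(Z\in E,Z'\in F)$.
\end{proof}

\section{Results}
\subsection{Arbitrary codes}
\begin{thm}\label{main}
Let $\rho=\max(\alpha,1-2\beta)$. Then
\[
\frac1n\log_2N(a,b,n)\le H\Big(\frac\alpha2\Big)+\rho\Big(1-H\Big(\frac{\alpha}{2\rho}\Big)\Big)+o(1).
\]
In particular, if $\alpha+2\beta\ge1$ then $N(a,b,n)=2^{nH(\alpha/2)+o(n)}$.
\end{thm}

\begin{proof}
Let $C$ avoid the annulus. For $Q\subseteq[n]$, let $C_Q\subseteq\F_2^Q$ be the projection of $C$. We regard it as a graph in which two points are adjacent if they differ in one coordinate.

\begin{claim}\label{degree}
Fix $0<\e<1-\alpha$. For large $n$, if $|Q|\ge(1-2\beta+\e)n$ then $C_Q$ has average degree at most $(\alpha+\e)n$.
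\end{claim}

\begin{proof}[Proof of Claim \ref{degree}]
Suppose that this fails for infinitely many $n$. For each $y\in C_Q$, fix a word $x(y)\in C$ that projects to $y$. For $i\in Q$, let $\sigma_i:C_Q\to C_Q$ flip coordinate $i$ if the result lies in $C_Q$, and do nothing otherwise. This map is an involution.

A \emph{$t$-sweep} from $y$ goes through the indices $i\in Q$ in increasing order and applies $\sigma_i$ to the current point with probability $t$, independently. Let $Y$ be its endpoint. Let $D$ be the number of steps at which $\sigma_i$ would move the current point, whether or not it is applied.

If $y$ is uniform in $C_Q$, then so is the current point at every step. So $\E D$ is the average degree of $C_Q$, which exceeds $(\alpha+\e)n$. Fix a smooth compactly supported function $\varphi:\mathbb R\to[0,1]$ that vanishes below $\alpha+\e/4$ and equals $1$ on $[\alpha+\e/2,1]$. Since $D\le n$,
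\begin{align}
\E\varphi(D/n)\ge\e/2.\label{mass}
\end{align}

Define an operator on $L^2(C_Q)$, with the uniform probability measure, by
\[
T_tf(y)=\E[\varphi(D/n)f(Y)\mid y].
\]
It is a polynomial in $t$. Write $\varphi(s)=\int\hat\varphi(\lambda)e^{\ii\lambda s}\,\mathrm d\lambda$. Let $U_if=f\circ\sigma_i$, and let $R_{i,\lambda}$ multiply a function by $e^{\ii\lambda/n}$ at the points moved by $\sigma_i$, leaving it unchanged elsewhere. Then
\[
T_t=\int\hat\varphi(\lambda)\prod_{i\in Q}\Big(R_{i,\lambda}\big((1-t)\mathrm{Id}+tU_i\big)\Big)\,\mathrm d\lambda,
\]
with the factors in increasing order of $i$. Each $R_{i,\lambda}$ is unitary. Each $U_i$ is a self-adjoint involution, so $(1-t)\mathrm{Id}+tU_i$ is normal, with eigenvalues in $\{1,1-2t\}$. Hence
\begin{align}
\|T_t\|\le\|\hat\varphi\|_1\quad\text{for all complex $t$ with }|1-2t|\le1.\label{norm}
\end{align}

Put $\tau=\e/20$. From one uniform starting point $y$, run a $t$-sweep and an independent $\tau$-sweep, with outcomes $(Y,D)$ and $(Y',D')$. Let $\nu_{n,t}$ be the law of $w(x(Y)+x(Y'))$, weighted by $\varphi(D/n)\varphi(D'/n)$. It gives no mass to $[a,b]$. We have
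\[
1-\frac2n w(x+x')=\frac1n\sum_i(-1)^{x_i}(-1)^{x_i'}.
\]
So the $j$th moment in Lemma \ref{cont} is the average, over $i_1,\dots,i_j\in[n]$, of $\E_y[T_tf(y)\,T_\tau f(y)]$, where $f(y)=(-1)^{x(y)_{i_1}+\dots+x(y)_{i_j}}$. By \eqref{norm}, the lemma applies.

First let $t\in(1-\tau,1)$. With probability $1-o(1)$, the first sweep skips at most $2\tau n$ of the involutions and the second applies at most $2\tau n$ of them. Each coordinate is visited once, so then $w(Y+Y')\ge D-4\tau n$. If $\varphi(D/n)>0$, this is at least $(\alpha+\e/20)n\ge a$. Therefore $\pi_n(t)\to0$.

Now let $t=\tau$, and let $\mu$ be the total mass of $\nu_{n,\tau}$. By \eqref{mass}, $\mu=\E(T_\tau1)^2\ge\e^2/4$. For $f(y)=(-1)^{x(y)_i}$ we have $\E(T_\tau f)^2\ge0$, so the weighted probability that $x(Y)$ and $x(Y')$ differ at coordinate $i$ is at most $\mu/2$. We use this for $i\notin Q$. On $Q$, the two words differ in at most $4\tau n$ places with probability $1-o(1)$. Hence
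\[
b\big(\mu-\pi_n(\tau)\big)\le\int d\,\nu_{n,\tau}(\mathrm dd)\le\mu\Big(\frac{n-|Q|}2+4\tau n\Big)+o(n)\le\mu\Big(\beta-\frac\e4\Big)n+o(n).
\]
So $\pi_n(\tau)$ is bounded away from $0$, which contradicts Lemma \ref{cont}.
\end{proof}

Take $\e<1-\rho$, and put $s=\lceil(\alpha+\e)n/2\rceil$ and $m_0=\lceil(\rho+\e)n\rceil$. The number of edges of $C_Q$ in direction $i$ is $|C_Q|-|C_{Q\setminus\{i\}}|$. If $|Q|=m>m_0$, the claim shows that there are at most $s|C_Q|$ edges in all. So some $i\in Q$ satisfies $|C_{Q\setminus\{i\}}|\ge(1-s/m)|C_Q|$. Deleting coordinates in this way, from $m=n$ down to $m_0+1$, gives
\[
2^{m_0}\ge|C|\prod_{m=m_0+1}^n\Big(1-\frac sm\Big)=|C|\binom{m_0}{s}\Big/\binom ns.
\]
Letting $n\to\infty$ and then $\e\to0$ proves the bound. If $\alpha+2\beta\ge1$ then $\rho=\alpha$, and a ball of radius $\lfloor(a-1)/2\rfloor$ attains the bound.
\end{proof}

\begin{remark}\label{width}
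Claim \ref{degree} is false for a single forbidden distance. A doubly even self-dual code misses every distance congruent to $2$ modulo $4$, yet it projects onto a full cube of dimension $n/2$.
\end{remark}

\subsection{Linear codes}
We prove a refinement of \eqref{lpintro} that also takes the minimum distance into account. The case $\delta=0$ is \eqref{lpintro}.

\begin{thm}\label{lp}
Let $0\le\delta<2\alpha$ and $u=\alpha-\delta/2$. If a subspace $V\subseteq\F_2^n$ avoids $A(a,b,n)$ and has minimum distance at least $\delta n-o(n)$, then
\[
n-\dim V\ge n(1-u)L\Big(\frac{\beta}{1-u}\Big)-o(n).
\]
\end{thm}

\begin{proof}
Let $k=\dim V$, and let $r_1,\dots,r_n\in\F_2^k$ be the columns of a generator matrix. For $\bp\in[0,1/2]^n$, let $P_\bp$ be the law of $\sum_iZ_ir_i$, where the $Z_i$ are independent bits with means $p_i$. Let $h(\bp)$ be its entropy in bits, and let $\Delta_i(\bp)$ be the increase in $h$ when $p_i$ is raised to $1/2$. If $s\sim P_\bp$ and $\xi$ is an independent fair bit, then
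\begin{align}
\Delta_i(\bp)=I(\xi;s+\xi r_i)=\E\log_2\frac{2P_\bp(s)}{P_\bp(s)+P_\bp(s+r_i)}.\label{gain}
\end{align}
Raising entries of $\bp$ adds independent noise to $s$. So $h$ is non-decreasing in $\bp$, and every $\Delta_i$ is non-increasing.

The first claim says that $P_\bp$ is nearly invariant under all but about $2\alpha n$ of the columns. The second bounds the subcode supported on the remaining coordinates.

\begin{claim}\label{core}
Fix $p_0,\e,\gamma>0$. Suppose that $\bp\in[p_0,1/2]^n$ and
\begin{align}
\sum_i\Big(\tfrac12-\sqrt{p_i(1-p_i)}\Big)\le(\beta-\e)n.\label{light}
\end{align}
Then $S=\{i:\Delta_i(\bp)\ge\gamma\}$ has size at most $2\alpha n+o(n)$.
\end{claim}

\begin{proof}[Proof of Claim \ref{core}]
Fix a small $\theta\in(0,p_0/2)$ and put $q_i=(p_i-\theta)/(1-2\theta)\in[p_0/2,1/2]$. We choose $\theta$ so that $\bq$ satisfies \eqref{light} with $\e/2$ in place of $\e$. Write $P=P_\bq$ and $P'=P_\bp$. If $s\sim P$ and $v\sim P_{(\theta,\dots,\theta)}$ are independent, then $s+v\sim P'$.

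\emph{Step 1: removing correlations.}
Apply Lemma \ref{pin} with $Y=\sum Z_ir_i$, for both $\bp$ and $\bq$. Conditioning on $(Y,Z_T)$ is the same as conditioning on $Z_T$ and $\sum_{i\notin T}Z_ir_i$, and $Z_T$ is independent of the other bits. So, after puncturing $V$ on a suitable set $T$ of size at most $\sqrt n$, we may assume for both $\bp$ and $\bq$ that
\begin{align}
\frac1{n^2}\sum_{i,j}I(Z_i;Z_j\mid Y)=o(1).\label{dec}
\end{align}
The puncturing changes $n$ and $b$ by $o(n)$, and it can only increase the remaining $\Delta_i$. Both $P$ and $P'$ are positive on the span $\Gamma$ of the remaining columns.

Let $\ell_i(s)=\ln\big(P(s+r_i)/P(s)\big)$, and define $\ell_i'$ from $P'$ in the same way. With $\Lambda_i=(q_i/(1-q_i))^{1-2Z_i}$ we have, for $i\ne j$,
\[
e^{\ell_i(s)}=\E[\Lambda_i\mid Y=s],\qquad e^{\ell_j(s)+\ell_i(s+r_j)}=\E[\Lambda_i\Lambda_j\mid Y=s].
\]
Thus the $\ell_i$ are bounded by a constant, and $|\ell_i(s+r_j)-\ell_i(s)|$ is at most a constant times $|\mathrm{Cov}(\Lambda_i,\Lambda_j\mid Y=s)|$. The same holds for the $\ell_i'$. By \eqref{dec} and Pinsker's inequality, for independent uniform $i,j$,
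\begin{align}
\E_{i,j,\,s\sim P}|\ell_i(s+r_j)-\ell_i(s)|=o(1),\qquad\E_{i,j,\,s\sim P'}|\ell_i'(s+r_j)-\ell_i'(s)|=o(1).\label{slow}
\end{align}

\emph{Step 2: approximate eigenvalues.}
The operator $\cA f(s)=\frac1n\sum_if(s+r_i)$ on $\ell^2(\Gamma)$ is self-adjoint, and its eigenvalues are $1-2w(x)/n$ for $x\in V$. They all lie within $o(1)$ of
\[
\Sigma=(-\infty,1-2\beta]\cup[1-2\alpha,1].
\]
Fix an integer $m$ and a vector $\bt=(t_0,\dots,t_m)\in\mathbb R^{m+1}$. Take independent copies $v_1,\dots,v_m$ of $v$, and define
\[
\psi(s)=P(s)^{1/2+\ii t_0}\prod_{l=1}^mP'(s+v_l)^{\ii t_l}.
\]
Then $|\psi|^2=P$ and $\cA\psi=M_\bt\psi$, where
\[
M_\bt(s)=\frac1n\sum_i\exp\Big(\big(\tfrac12+\ii t_0\big)\ell_i(s)+\ii\sum_{l=1}^mt_l\ell_i'(s+v_l)\Big).
\]
The function $M_\bt$ is bounded and Lipschitz in $\bt$, uniformly in $n$. From now on $s\sim P$, independently of the $v_l$. By \eqref{slow}, $\E|M_\bt(s+r_j)-M_\bt(s)|=o(1)$ for uniform $j$. We deduce that
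\begin{align}
\mathrm{dist}(M_\bt(s),\Sigma)\to0\quad\text{in probability}.\label{spec}
\end{align}

To see this, let $z\in\mathbb C$ be at distance $4\kappa>0$ from $\Sigma$. Let $\chi:\mathbb C\to[0,1]$ be a Lipschitz function equal to $1$ within distance $\kappa$ of $z$ and to $0$ beyond distance $2\kappa$. For $\phi=\chi(M_\bt)\psi$ we have
\[
(\cA\phi-M_\bt\phi)(s)=\frac1n\sum_j\big(\chi(M_\bt(s+r_j))-\chi(M_\bt(s))\big)\psi(s+r_j).
\]
Since $|\psi(s+r_j)|=O(|\psi(s)|)$, it follows that $\E\|\cA\phi-M_\bt\phi\|^2=o(1)$. On the other hand, for large $n$,
\[
3\kappa\|\phi\|\le\|(\cA-z)\phi\|\le2\kappa\|\phi\|+\|\cA\phi-M_\bt\phi\|.
\]
So $\Pr(|M_\bt(s)-z|\le\kappa)\le\E\|\phi\|^2=o(1)$. As $M_\bt$ is bounded, \eqref{spec} follows by compactness.

\emph{Step 3: moving $\bt$.}
The Bhattacharyya coefficient of two laws does not decrease when the same map is applied to both. Hence
\[
\E M_0(s)=\frac1n\sum_i\sum_{y\in\Gamma}\sqrt{P(y)P(y+r_i)}\ge\frac1n\sum_i2\sqrt{q_i(1-q_i)}\ge1-2\beta+\e-o(1).
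\]
With \eqref{spec}, this shows that the event $\cE=\{M_0(s)>1-\alpha-\beta\}$ has probability at least $c_0=\e/(3\beta)$ for large $n$.

Choose finitely many points on the segment from $0$ to $\bt$, so close together that consecutive values of $M$ differ by less than $\beta-\alpha$, and apply \eqref{spec} at each of them. The two components of $\Sigma$ are $2(\beta-\alpha)$ apart. So on $\cE$, except with probability $o(1)$, all these values stay near the upper component. Therefore
\[
\liminf_n\E[\operatorname{Re}M_\bt(s)\mid\cE]\ge1-2\alpha\quad\text{for every }\bt.
\]
Average over $\bt$ with independent centred Gaussian entries of variance $\sigma^2$. By Fatou's lemma and the inequality $\ell/2-\sigma^2\ell^2/2\le1/(8\sigma^2)$,
\begin{align}
1-2\alpha\le e^{1/(8\sigma^2)}\liminf_n\frac1n\sum_i\E\Big[\exp\Big(-\frac{\sigma^2}2\sum_{l=1}^m\ell_i'(s+v_l)^2\Big)\Bigm|\cE\Big].\label{avg}
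\end{align}

\emph{Step 4: the terms with $i\in S$ are small.}
By \eqref{gain}, $\Delta_i(\bp)\le\E_{P'}|\ell_i'|$. Since $\ell_i'$ is bounded, there is a constant $c_1>0$ such that, for every $i\in S$, the set $F_i=\{|\ell_i'|\ge c_1\}$ has $P'(F_i)\ge c_1$. Lemma \ref{rev}, applied to the underlying bits, gives a constant $K$ with
\[
\Pr(s\in E,\ s+v\in F_i)\ge(c_1P(E))^K\quad\text{for all }E\subseteq\Gamma.
\]
Let $\zeta>0$. It follows that the set of $s$ with $\Pr_v(s+v\in F_i)<(c_1\zeta)^K$ has $P$-measure less than $\zeta$. Choose $m$ so large that, with probability at least $1-2\zeta$, some $s+v_l$ lies in $F_i$. Then each term of \eqref{avg} with $i\in S$ is at most $e^{-\sigma^2c_1^2/2}+2\zeta/c_0$, and every other term is at most $1$. Letting $\sigma\to\infty$ and $\zeta\to0$ gives $1-2\alpha\le1-\limsup|S|/n$.
\end{proof}

\begin{claim}\label{small}
If a subspace $U\subseteq V$ is supported on at most $(\alpha+\beta)n$ coordinates, then $\dim U\le un+o(n)$.
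\end{claim}

\begin{proof}[Proof of Claim \ref{small}]
Suppose that $\dim U\ge(u+\e)n$ for a fixed $\e>0$ and infinitely many $n$. Let $Q$ be an information set of $U$. Let $X_t$ be the word of $U$ whose coordinates in $Q$ are independent bits of mean $t$, and let $\nu_{n,t}$ be the law of its weight. Every character of $X_t$ has expectation $(1-2t)^l$ for some integer $l\ge0$, so Lemma \ref{cont} applies with $K=1$. Since $\E w(X_{1/2})\le(\alpha+\beta)n/2$, the probability $\pi_n(1/2)$ is bounded away from $0$.

Let $t\in(1-\e/10,1)$. With probability $1-o(1)$, the word $X_t$ has at most $\e n/5$ zeros in $Q$. If such a word has weight less than $a$, its distance from the indicator vector of $Q$ is at most
\[
a-|Q|+2\e n/5\le(\delta/2-\e/2)n.
\]
By the minimum distance assumption, there is at most one such word in $U$. Any single word has probability $o(1)$, so $\pi_n(t)\to0$. This contradicts Lemma \ref{cont}.
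\end{proof}

We now prove the theorem. Fix $p\in(0,1/2)$ with
\begin{align}
(1-u)\Big(\tfrac12-\sqrt{p(1-p)}\Big)<\beta.\label{pchoice}
\end{align}
The map $p\mapsto\frac12-\sqrt{p(1-p)}$ is a decreasing involution of $[0,1/2]$. So it is enough to prove, for each such $p$, that $k\le un+(1-u)H(p)n+o(n)$.

For $J\subseteq[n]$, let $\bp_J$ equal $1/2$ on $J$ and $p$ elsewhere. Fix $0<\e<1-u$, and choose $J$ of size $\lceil(u+\e)n\rceil$ to maximize $h(\bp_J)$. Since $h(\bp_J)\le|J|+(n-|J|)H(p)$, it suffices to show that $h(\bp_J)\ge k-\e n$ for large $n$. Suppose not.

Raising all entries to $1/2$ gives entropy $k$. By the monotonicity of the $\Delta_j$, some $j\notin J$ therefore has $\Delta_j(\bp_J)\ge\e$. For each $i\in J$, the choice of $J$ then gives
\begin{align}
h(\bp_J)\ge h(\bp_{(J\setminus\{i\})\cup\{j\}})\ge h(\bp_{J\setminus\{i\}})+\e.\label{exch}
\end{align}

Consider lowering the $i$th entry of $\bp_J$ to $(1-\lambda)/2$, where $0\le\lambda\le1$. The resulting law is affine in $\lambda$. It has the form $(1+\lambda g)P_{\bp_J}$, where $|g|\le1$ and $g(s+r_i)=-g(s)$. So the entropy drops by $\E[1-H((1-\lambda|g|)/2)]$, the expectation being under $P_{\bp_J}$. By \eqref{quad} and \eqref{exch} we have $\E g^2\ge\e$, and hence the drop is at least $\lambda^2\e/2$.

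For $J'\subseteq J$, let $\bp_{J,J'}$ be obtained from $\bp_J$ by lowering all entries in $J'$ to $(1-\lambda)/2$. Lowering them one at a time and using the monotonicity of the $\Delta_i$, we get
\begin{align}
h(\bp_{J,J'})\le h(\bp_J)-\lambda^2\e|J'|/2.\label{drop}
\end{align}

By \eqref{pchoice}, we can fix $\lambda>0$ so small that Claim \ref{core} applies to $\bp_{J,J}$. Let $S$ be the set it gives for $\gamma=\lambda^2\e^2/8$. The codimension in $\F_2^k$ of $\Gamma_0=\mathrm{span}\{r_i:i\notin S\}$ equals the dimension of the subcode supported on $S$. By Claims \ref{core} and \ref{small}, it is at most $un+o(n)$. So there is $J'\subseteq J$ with $|J'|\ge\e n/2$ such that every $r_i$ with $i\in J'$ lies in $\Gamma_0+\mathrm{span}\{r_i:i\in J\setminus J'\}$.

Starting from $\bp_{J,J'}$, raise all entries outside $S$ to $1/2$. Since $\bp_{J,J'}\ge\bp_{J,J}$, this adds at most $\gamma n$ to the entropy. The resulting law is invariant under $\Gamma_0$ and under $r_i$ for $i\in J\setminus J'$, hence under $r_i$ for all $i\in J$. Raising the entries in $J'$ to $1/2$ therefore does not change it, so its entropy is at least $h(\bp_J)$. Together with \eqref{drop}, this gives $\lambda^2\e^2n/4\le\gamma n$, a contradiction.
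\end{proof}

Theorem \ref{lp} charges a code for having no sparse words. When the charge exceeds the difference between the two classical bounds, an optimal kernel must contain sparse words, and the shortening step of \cite{aabs} applies.

\begin{thm}\label{exact}
Suppose that $\alpha<\beta\le2\alpha$, and put $u=(3\alpha-\beta)/2$. If
\begin{align}
(1-u)L\Big(\frac{\beta}{1-u}\Big)>(1-\alpha)H\Big(\frac{\beta}{1-\alpha}\Big),\label{region}
\end{align}
then $m^*(a,b,n)=m^*(1,b,n-a+1)$ for all large $n$.
\end{thm}

\begin{proof}
The direct sum of $\F_2^{a-1}$ and a code of distance greater than $b$ avoids the annulus. With the Gilbert--Varshamov bound, this gives
\begin{align}
m^*(a,b,n)\le m^*(1,b,n-a+1)\le n(1-\alpha)H\Big(\frac\beta{1-\alpha}\Big)+o(n).\label{gv}
\end{align}

Let $V$ be an optimal subspace. Suppose that it contains a word $v$ of weight $s$, where $1\le s\le\min(a-1,b-a+1)$. Shorten $V$ on the support of $v$. This does not increase the codimension, and the new code avoids $A(a-s,b,n-s)$. Indeed, if $x\in V$ has support disjoint from that of $v$ and $a-s\le w(x)<a$, then $a\le w(x+v)\le b$.

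Repeat this step, with the updated parameters, for as long as possible. We obtain a code $V'$ of length $n'=n-s$ and codimension at most $m^*(a,b,n)$, where $s$ is now the total number of deleted coordinates. It avoids $A(a',b,n')$ with $a'=a-s\ge1$, and it has no non-zero word of weight at most $\min(a'-1,b-a'+1)$.

If $a'-1\le b-a'+1$, then $V'$ has distance greater than $b$. Its codimension is then at least $m^*(1,b,n')\ge m^*(1,b,n-a+1)$, as required.

Otherwise $a'>b/2$, and $V'$ has distance greater than $b-a$. Suppose that this happens for infinitely many $n$, and pass to a subsequence on which $s/n\to\sigma\le\alpha-\beta/2$. Apply Theorem \ref{lp} to $V'$, with the parameters
\[
\alpha'=\frac{\alpha-\sigma}{1-\sigma},\qquad\beta'=\frac{\beta}{1-\sigma},\qquad\delta'=\frac{\beta-\alpha}{1-\sigma}<2\alpha'.
\]
Since $1-\alpha'+\delta'/2=(1-u)/(1-\sigma)$, the codimension of $V'$ is at least $n(1-u)L(\beta/(1-u))-o(n)$. This contradicts \eqref{region} and \eqref{gv}.
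\end{proof}

\begin{remark}
Condition \eqref{region} is open, and it holds whenever $\alpha+2\beta\ge1$. In that case its right side is $1-\alpha$. Its left side either equals $1-u>1-\alpha$ or exceeds $2\beta$, because $L(\delta)>2\delta$ for $0<\delta<1/2$. So the region extends past the line $\alpha+2\beta=1$, to annuli for which $\beta/(1-\alpha)<1/2$. In Example 2 we have $u=5/24$, and \eqref{region} reads $0.748\ldots>0.743\ldots$.
\end{remark}

\section{A counter-example to the optimality of the ball when $\alpha+2\beta<1$}
The threshold in Theorem \ref{main} cannot be moved. The construction uses randomly placed, trimmed balls, in the spirit of known colourings of Euclidean space \cite{lr,davies2}.

\begin{prop}\label{lower}
We have $\frac1n\log_2N(a,b,n)\ge H(\alpha/2)+1-H(\beta+\alpha/2)-o(1)$.
\end{prop}

\begin{proof}
Let $r=\lfloor(a-1)/2\rfloor$, and let $B_0$ and $B_1$ be the sizes of Hamming balls of radii $r$ and $b+r$. Declare each point of $\F_2^n$ a centre independently with probability $1/B_1$. Keep a point if exactly one centre lies within distance $b+r$ of it, and that centre lies within distance $r$. Each point is kept with probability
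\[
\frac{B_0}{B_1}\Big(1-\frac1{B_1}\Big)^{B_1-1}\ge\frac{B_0}{eB_1}.
\]
Two kept points with the same centre are at distance at most $2r<a$. Two kept points with different centres are at distance greater than $(b+r)-r=b$. Hence $N(a,b,n)\ge2^nB_0/(eB_1)$.
\end{proof}

\begin{corol}\label{iff}
The bounds \eqref{sandwich} hold. In particular, $\frac1n\log_2N(a,b,n)\to H(\alpha/2)$ if and only if $\alpha+2\beta\ge1$.
\end{corol}

\begin{proof}
We have $H(\beta+\alpha/2)=H((1-\eta)/2)$. In Theorem \ref{main} we have $\rho=\alpha+\eta$, so $\alpha/(2\rho)=(1-\eta/\rho)/2$. Now apply \eqref{quad} to Theorem \ref{main} and Proposition \ref{lower}.
\end{proof}

In Example 2, Theorem \ref{main} and Proposition \ref{lower} place the optimal number of non-linear queries between $0.441n$ and $0.452n$ for large $n$. Covering by balls uses more than $0.456n$.

\section{Future work}
Conjecture \eqref{conj} is still open when $\beta<2\alpha$ and \eqref{region} fails. A first step would be to replace $L$ in Theorem \ref{lp} by the stronger bounds available for ordinary codes, such as the second bound of \cite{mrrw} or the full Delsarte bound \cite{salmon}. This matters most for small $\beta$, where $L$ is weak.

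Our proofs need an annulus of linear width. It is natural to ask whether the ball keeps the optimal rate when a single even distance between $n/3$ and $n/2$ is forbidden. By Remark \ref{width}, a proof would have to take divisibility into account.

Finally, the optimal non-linear classifiers above come from random coverings. It would be useful to have efficiently computable ones with the same rate.

\end{document}
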